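\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\red}{\rightsquigarrow}

\title{Global approximate and null controllability of power-law shear-thickening fluids in arbitrary time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Ladyzhenskaya's model of an incompressible fluid with viscosity $\nu_0+\nu_1|\nabla y|^r$, where $\nu_0,\nu_1,r>0$. The fluid fills a smooth bounded domain of dimension $N=2$ or $3$ with no-slip walls. The control has $N-1$ components and acts in an arbitrary nonempty open set. For weak solutions satisfying the energy inequality, we prove that any target of finite energy can be approached in any time by a smooth control that does not depend on the initial state. After an arbitrarily short delay, the same control makes the velocity follow any prescribed curve approximately, in $L^1_tL^2_x$. We deduce that every initial state of finite energy has a controlled weak solution that comes exactly to rest at a prescribed time, at a cost bounded independently of the state. The proof enlarges the control region step by step, using the nonlinear stress of short pulses of harmonic multipoles.

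\medskip\noindent
\emph{Keywords:} global controllability, shear-dependent viscosity, non-Newtonian fluids, saturation.

\noindent\emph{MSC:} 35K55, 76A05, 76D55, 93B05, 93C10.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded connected open set of class $C^\infty$, let $\omega\subset\Omega$ be open and nonempty, and let $T>0$. Put $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\partial\Omega$. We study a fluid with velocity $y$ and pressure $p$, driven by a force $v$ in $\omega$:
\begin{equation}\label{model}
\begin{cases}
y_t+(y\cdot\nabla)y-\nabla\cdot S(\nabla y)+\nabla p=\chi_\omega v&\text{in }Q,\\
\nabla\cdot y=0&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
The viscous stress is
\[
S(\xi):=\nu_0\xi+\nu_1F(\xi),\qquad F(\xi):=|\xi|^r\xi,
\]
where $|\xi|$ is the Euclidean norm of the matrix $\xi$. Throughout, $\nu_0,\nu_1,r$ are arbitrary positive constants. The model goes back to Ladyzhenskaya \cite{Lad} and J.-L. Lions \cite{Lions}, and $r=1$ corresponds to Smagorinsky's model of turbulence.

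Set $q:=r+2$ and
\begin{gather*}
H:=\{y\in L^2(\Omega)^N:\nabla\cdot y=0,\ y\cdot n=0\text{ on }\partial\Omega\},\\
V_q:=H\cap W^{1,q}_0(\Omega)^N,\qquad \cV:=V_q\cap C^\infty(\overline\Omega)^N.
\end{gather*}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the pairing and the norm of $L^2(\Omega)$. Given $y_0\in H$ and $v\in L^2((0,T)\times\omega)^N$, a \emph{weak solution} is a weakly continuous map $y:[0,T]\to H$, belonging to $L^q(0,T;V_q)$, such that $y(0)=y_0$,
\begin{equation}\label{weak}
\frac{d}{dt}(y,\phi)+((y\cdot\nabla)y,\phi)+(S(\nabla y),\nabla\phi)=(\chi_\omega v,\phi)\qquad(\phi\in V_q),
\end{equation}
and
\begin{equation}\label{energy}
\frac12\|y(t)\|^2+\int_s^t(S(\nabla y),\nabla y)\le\frac12\|y(s)\|^2+\int_s^t(\chi_\omega v,y)
\end{equation}
for $s=0$ and almost every $s>0$, and all $t\ge s$. Weak solutions exist for every $r>0$ (Lemma \ref{exist}). They are unique if $r>N/2-1$ \cite[Chapitre 2, \S5]{Lions}. Our proofs do not use uniqueness.

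For the Navier--Stokes equations ($\nu_1=0$), local controllability is classical \cite{FGIP}, and one scalar control is enough to reach zero \cite{CL}. Small-time global controllability was proved under Navier slip conditions in \cite{CMS}. The no-slip case, a question of Lions, has just been treated in preprints by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}; see also \cite{HLZZ}. The proofs in \cite{HLZ,LLWZ} transport the fluid through $\omega$ and construct boundary layers for the linear viscous term.

Less is known for non-Newtonian fluids. The papers \cite{FLM,BL} concern viscosities that depend on a norm of $\nabla y$, and hence not on $x$. For \eqref{model}, Carvalho, L\'imaco, Menezes and Thamsten \cite[Theorem 2]{CLMT} proved local null controllability. They assume that $r\in\{1,2\}\cup[3,\infty)$, that $y_0$ is small in $H^5$ and satisfies compatibility conditions, and that all $N$ components of $v$ are available. They conjecture that the restriction on $r$ is unnecessary, and they raise the questions of data in $H$ and of global results. We settle the conjecture, and obtain global results for data in $H$ in the following sense.

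\begin{definition}
System \eqref{model} is \emph{uniformly globally null controllable at time $T$ with $N-1$ controls} if there is a constant $C_T$ with this property: for every $y_0\in H$ there are $v\in L^2((0,T)\times\omega)^N$ and a corresponding weak solution $y$ such that
\[
v_N\equiv0,\qquad \|v\|_{L^2((0,T)\times\omega)}\le C_T,\qquad y(T)=0.
\]
\end{definition}

Our first result concerns arbitrary targets.

\begin{theorem}\label{approx}
Let $r>0$, $T>0$, $y_1\in H$, $z\in L^1(0,T;H)$ and $0<\eps<T$. There exist $v\in C_c^\infty((0,T)\times\omega)^N$ with $v_N\equiv0$, and $T'\in(0,T)$, such that for every $y_0\in H$, every weak solution of \eqref{model} satisfies
\[
\sup_{T'\le t\le T}\|y(t)-y_1\|+\int_\eps^T\|y(t)-z(t)\|\,dt<\eps.
\]
\end{theorem}

The state of rest can be reached exactly.

\begin{theorem}\label{null}
For every $r>0$ and $T>0$, system \eqref{model} is uniformly globally null controllable at time $T$ with $N-1$ controls.
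\end{theorem}

\begin{remark}
In Theorem \ref{approx} the control is chosen before $y_0$, and $z$ need not solve any equation. Solutions are unique for the exponents allowed in \cite{CLMT}, so Theorem \ref{null} contains the main theorem of that paper. We do not recover the additional regularity of the null controls obtained there. When uniqueness is not available, our null control is best viewed as a sampled feedback: it brings every weak solution of the closed loop to rest.
\end{remark}

Here is the idea of the proof. Suppose that a divergence-free field $\phi$ is a gradient outside the control region. Then the control and the pressure can create $\lambda\phi$ almost instantly, balance its convective term, and remove it again. If this pulse lasts for a time of order $\lambda^{-1-r}$, it leaves behind an increment proportional to $\nabla\cdot F(\nabla\phi)$, which is not confined to the control region. The time integral of the gradient of the pulse is of order $\lambda^{-r}$, so convection is harmless for every $r>0$.

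We take for $\phi$ gradients of multipoles of high order. They decay so fast that they can be cut off inside $\Omega$, and no boundary layer arises. The main step is to show that their increments can imitate forces in a ball larger, by a fixed factor, than the one we started from. A chain of balls then reaches any compact subset of $\Omega$.

Several ingredients come from earlier work. Enlarging the set of controls by means of the nonlinearity is the method of Agrachev and Sarychev \cite{AS}; for its version with short pulses see \cite{GHM}. Kelvin transforms are used in \cite{HLZ} to produce potential flows that are small at the wall, there in connection with the convective term. Large states are used to strengthen a nonlinear diffusion in \cite{CDDM}. Our radial approximation uses the incomplete polynomials of Lorentz \cite{Lor}. The passage from approximate to exact null control is a time iteration in the spirit of \cite{LR,LTT,Mar}.

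We denote by $C$ a positive constant that may change from line to line, and put $\sigma:=\min\{r,1\}$. Our conventions are $(\nabla u)_{ij}=\partial_ju_i$, $(\nabla\cdot G)_i=\sum_j\partial_jG_{ij}$ and $\|u\|_{C^k}=\sum_{i\le k}\sup_\Omega|D^iu|$. The orthogonal projection of $L^2(\Omega)^N$ onto a closed subspace $W$ is $P_W$, and $P:=P_H$. Finally,
\[
\cN(u):=\nabla\cdot F(\nabla u).
\]

The paper is organized as follows.
\begin{itemize}
\item In Section \ref{sec2} we modify an arbitrary smooth curve of velocities so that it solves \eqref{model} up to a small error.
\item In Section \ref{sec3} we compare weak solutions with these curves and prove Theorems \ref{approx} and \ref{null}.
\item Section \ref{sec4} contains comments and open questions.
\end{itemize}

\section{Study of the relaxed problem}\label{sec2}

\subsection{Some previous results}

The map $F$ is $C^1$, with $DF(\xi)\xi'=|\xi|^r\xi'+r|\xi|^{r-2}(\xi:\xi')\xi$. Its derivative is homogeneous of degree $r$ and $\sigma$-H\"older continuous on bounded sets. Hence $\cN$ is odd and positively homogeneous of degree $1+r$. It maps bounded sets of $C^3$ to bounded sets of $C^{0,\sigma}$, and on bounded sets of $C^2$ it satisfies
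\begin{equation}\label{holder}
\|\cN(u)-\cN(u')\|\le C\|u-u'\|_{C^2}^\sigma.
\end{equation}

Let $A$ be the Stokes operator. For $\mu\ge1$, let $\Pi_\mu$ be the projection onto the span of its eigenfunctions with eigenvalues at most $\mu$. The range of $\Pi_\mu$ lies in $\cV$, and
\begin{equation}\label{spectral}
\|\Pi_\mu Pf\|_{C^2}\le C\mu^2\|f\|,\qquad
\|Pf-\Pi_\mu Pf\|\le C\mu^{-s/2}\|f\|_{H^s}\quad(0<s<\tfrac12).
\end{equation}
The first bound follows from $D(A^2)\subset H^4\subset C^2$. The second holds because $P$ is bounded on $H^s$ and $D(A^{s/2})=H\cap H^s$ for such $s$ \cite{FM}.

The only controllability result we import is due to Coron and Guerrero \cite{CG}. See \cite{CFS} for the optimal cost.

\begin{proposition}\label{stokes}
There is $C=C(\Omega,\omega,\nu_0)$ such that, for all $\tau>0$ and $a\in H$, some $v\in L^2((0,\tau)\times\omega)^N$ with $v_N\equiv0$ and $\|v\|_{L^2}\le e^{C(1+\tau^{-9})}\|a\|$ steers the solution of $z_t+\nu_0Az=P(\chi_\omega v)$ from $z(0)=a$ to $z(\tau)=0$.
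\end{proposition}

We also use Maurey's lemma \cite{Pis}. If $f$ lies in the closed convex hull of a subset of the unit ball of a Hilbert space, then for each $J\ge1$ it is within $2J^{-1/2}$ of an average of $J$ elements of that subset, repetitions allowed.

Finally, we recall vector spherical harmonics. Let $\Sp$ be the unit sphere, $\theta$ the polar angle in the $(x_1,x_2)$-plane, and $e_\theta$ the associated unit vector. A matrix $\Theta\in O(N)$ acts on vector and tensor fields by
\[
\Theta_*f(x)=\Theta f(\Theta^Tx),\qquad \Theta_*G(x)=\Theta G(\Theta^Tx)\Theta^T.
\]
This action commutes with $\nabla$, $\nabla\cdot$ and $\cN$. The square integrable tangent fields on $\Sp$ form the orthogonal sum of finite-dimensional spaces of smooth fields, which we call \emph{blocks}. With $Y$ ranging over the spherical harmonics of degree $l$, the blocks are
\[
\{Ye_\theta\},\ l\ge0,\quad\text{if }N=2;\qquad
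\{\nabla_\Sp Y\}\ \text{ and }\ \{x\times\nabla_\Sp Y\},\ l\ge1,\quad\text{if }N=3.
\]
They are absolutely irreducible and pairwise inequivalent representations of $O(N)$. (For $N=3$, the matrix $-I$ acts with opposite signs on the two blocks of degree $l$.) Thus, if $X,X'$ lie in a block $\cX$, and $X'',X'''$ lie in a block which may differ from $\cX$, Schur's relations for the normalized Haar measure read
\begin{equation}\label{schur}
\int_{O(N)}(X,\Theta_*X')_\Sp\,(X'',\Theta_*X''')_\Sp\,d\Theta=\frac{(X,X'')_\Sp\,(X',X''')_\Sp}{\dim\cX}.
\end{equation}

\subsection{Jumps and pulses}

A \emph{path} is a Lipschitz map from a compact time interval into a finite-dimensional subspace of $\cV$. Its \emph{residual} is
\[
\cR(u):=u_t+(u\cdot\nabla)u-\nu_0\Delta u-\nu_1\cN(u).
\]
For a closed subspace $W\subset H$ we put $[f]_W:=\|P_Wf\|$. One should think of $W$ as the orthogonal complement of the available forces. Then $[\cR(u)]_W$ measures the part of the residual that they cannot supply.

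\begin{definition}
Let $W,W'$ be closed subspaces of $H$. We write $W\red W'$ if, for every path $u$ on an interval $I$ and every $\eps>0$, there is a path $\tilde u$ on $I$ with the same endpoints such that
\[
\int_I\|\tilde u-u\|_{C^1}\le\eps,\qquad \int_I[\cR(\tilde u)]_W\le\int_I[\cR(u)]_{W'}+\eps.
\]
We call $g\in L^2(\Omega)^N$ a \emph{$W$-jump} if, for all $a,b\in\cV$ and $\eps>0$, there is a path $u$ from $a$ to $b$, on some interval $I$, such that
\[
\int_I(1+\|u\|_{C^1})\le\eps,\qquad\int_I[\cR(u)]_W\le[b-a-g]_W+\eps.
\]
\end{definition}

The relation $\red$ is transitive, and it holds whenever $W\subset W'$. Running through the segment from $a$ to $b$ very fast shows that $0$ is a $W$-jump. If the $g_k$ are $W$-jumps and $[g-g_k]_W\to0$, then $g$ is one too. The sum of two $W$-jumps $g_1,g_2$ is a $W$-jump: pass through a point of $\cV$ that is close to $a+Pg_1$ in $H$.

\begin{lemma}\label{relax}
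Let $\cF\subset L^2(\Omega)^N$. If all real multiples of the elements of $\cF$ are $W$-jumps, then $W\red W\cap\cF^\perp$.
\end{lemma}

\begin{proof}
Put $W':=W\cap\cF^\perp$. Its orthogonal complement $E$ in $W$ is the closure of $P_W(\operatorname{span}\cF)$, so $E$ consists of $W$-jumps. Given a path $u$ on $I$, set $g:=P_E\cR(u)$. Then $[\cR(u)-g]_W=[\cR(u)]_{W'}$. Choose a step function $\psi:I\to\cV$ with $\int_I\|g-\psi\|\le\eps$.

Divide $I$ into intervals $I_i=[t_i,t_{i+1}]$ of length $h$, and define $u_i(t):=u(t)-\int_{t_i}^t\psi$ on $I_i$. We have $\|u_i-u\|_{C^2}=O(h)$. By \eqref{holder}, $\cR(u_i)=\cR(u)-\psi+O(h^\sigma)$ in $L^2(\Omega)^N$. We may therefore fix $h$ so that
\begin{equation}\label{sums}
\sum_i\int_{I_i}\|u_i-u\|_{C^1}\le\eps,\qquad
\sum_i\int_{I_i}[\cR(u_i)]_W\le\int_I[\cR(u)]_{W'}+2\eps.
\end{equation}
The vector $\int_{I_i}g\in E$ is a $W$-jump. Use it, with a tolerance $\eps'<h$, to join $u_i(t_{i+1})$ to $u(t_{i+1})$. The joining path lasts a time $\tau_i\le\eps'$, and it contributes at most $\int_{I_i}\|\psi-g\|+\eps'$ to the integral of $[\cR]_W$.

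On $I_i$, let $\tilde u$ run through $u_i$ at speed $h/(h-\tau_i)$ and then through the joining path. As $\eps'\to0$, the change of speed alters the sums in \eqref{sums} by $o(1)$. For small $\eps'$ we obtain the required inequalities, with $4\eps$ in place of $\eps$.
\end{proof}

For $\delta\ge0$ define
\[
\mathcal A_W(\delta):=\{\phi\in\cV:\ \|\phi\|_{C^3}\le1,\ \ [\phi]_W+[(\phi\cdot\nabla)\phi]_W\le\delta\},
\]
and let $\mathcal K_W(\delta)$ be the closed convex hull of $\cN(\mathcal A_W(\delta))$ in $L^2(\Omega)^N$. This set is symmetric about $0$. The point of the next lemma is that the defect $\delta$ only has to be polynomially small.

\begin{lemma}\label{pulse}
There is $M=M(r)\ge1$ such that $g\in L^2(\Omega)^N$ is a $W$-jump whenever
\[
\liminf_{\Lambda\to\infty}\ \inf\big\{[g-\Lambda f]_W:\ f\in\mathcal K_W(\Lambda^{-M})\big\}=0.
\]
\end{lemma}

\begin{proof}
Put $m:=1+32/\sigma$ and $M:=5+(m+2)/\sigma$. Fix $a,b\in\cV$ and $\eps>0$. Take $\Lambda$ large and $f\in\mathcal K_W(\Lambda^{-M})$ with $[g-\Lambda f]_W\le\eps/2$. The constants below do not depend on $\Lambda$.

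Let $J:=\lceil\Lambda^4\rceil$. Maurey's lemma gives $\phi_1,\dots,\phi_J\in\mathcal A_W(\Lambda^{-M})$ such that
\[
\Big\|f-\frac1J\sum_j\cN(\phi_j)\Big\|\le C\Lambda^{-2}.
\]
The fields $\cN(\phi_j)$ are bounded in $C^{0,\sigma}\subset H^{\sigma/4}$. Let $\psi_j:=\Pi_\mu P\cN(\phi_j)$ with $\mu=\Lambda^{16/\sigma}$, and let $a_j:=a+\frac\Lambda J\sum_{i\le j}\psi_i$. By \eqref{spectral},
\begin{equation}\label{aj}
\begin{gathered}
\|\psi_j-P\cN(\phi_j)\|\le C\Lambda^{-2},\qquad \|a_j\|_{C^2}\le C\Lambda^m,\\
[b-a_J]_W\le[b-a-g]_W+\eps/2+C\Lambda^{-1}.
\end{gathered}
\end{equation}
Choose the amplitude and the duration of the pulses as
\[
\lambda:=\Lambda^{(m+2)/\sigma},\qquad\tau:=\frac{\Lambda}{J\nu_1\lambda^{1+r}}.
\]
Since $\sigma\le1$ and $\sigma\le r$, we have
\begin{equation}\label{powers}
(\Lambda^m/\lambda)^\sigma\le\Lambda^{-2},\qquad\lambda^{-r}\Lambda^m\le\Lambda^{-2},\qquad\lambda\Lambda^{-M}=\Lambda^{-5}.
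\end{equation}
For $j=1,\dots,J$ in turn, let $u$ run through the three segments
\[
a_{j-1}\longrightarrow a_{j-1}+\lambda\phi_j\longrightarrow a_j+\lambda\phi_j\longrightarrow a_j,
\]
and let it end with the segment from $a_J$ to $b$.

Each middle segment is covered at constant speed in time $\tau$. On it, $u=w+\lambda\phi_j$ with $\|w\|_{C^2}\le C\Lambda^m\le C\lambda$, and $u_t=\nu_1\lambda^{1+r}\psi_j$. Hence, in $L^2(\Omega)^N$,
\[
\cR(u)=\nu_1\lambda^{1+r}\big(\psi_j-\cN(\phi_j+w/\lambda)\big)+\lambda^2(\phi_j\cdot\nabla)\phi_j+O(\lambda\Lambda^m).
\]
By \eqref{holder}, \eqref{aj} and \eqref{powers}, $[\cR(u)]_W\le C\lambda^{1+r}\Lambda^{-2}$. The middle segments last $J\tau=\Lambda\lambda^{-1-r}/\nu_1$ in total. They therefore contribute at most $C\Lambda^{-1}$ to $\int[\cR(u)]_W$, and at most $C\Lambda\lambda^{-r}\le C\Lambda^{-1}$ to $\int(1+\|u\|_{C^1})$.

The other segments are covered so fast that they contribute at most $\Lambda^{-1}$ to the second integral, and at most
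\[
2\lambda\sum_j[\phi_j]_W+[b-a_J]_W+\Lambda^{-1}\le[b-a-g]_W+\eps/2+C\Lambda^{-1}
\]
to the first. Taking $\Lambda$ large completes the proof.
\end{proof}

\subsection{Recovering the missing component}

Fix an open ball $B\subset\omega$. For a nonempty open set $\mathcal O\subset\Omega$, let $W(\mathcal O)$ be the space of fields in $H$ that equal a single constant vector almost everywhere in $\mathcal O$. Also put
\[
W_0:=\{\varphi\in H:\varphi_1=\dots=\varphi_{N-1}=0\text{ in }B\}.
\]

\begin{lemma}\label{component}
We have $W_0\red W(B)$.
\end{lemma}

\begin{proof}
Write $x=(x',x_N)$. Being divergence free, each $\varphi\in W_0$ has the form $\varphi_N(x')e_N$ in $B$.

Take a nonzero $\vartheta\in C_c^\infty(-1,1)$ with $\vartheta\ge0$, and set $b(t):=2\vartheta(t)-\vartheta(t-2)-\vartheta(t+2)$. Then $\int b=\int tb=0$, so $b=a''$ for some $a\in C_c^\infty(\R)$. Moreover, $\int|b|^rb=(2^{1+r}-2)\int\vartheta^{1+r}>0$. Define
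\[
\psi:=k^{-2}a(kx_1)\vartheta(x_2)b(x_N),\qquad\phi:=-\partial_N\psi\,e_1+\partial_1\psi\,e_N,\qquad\mathsf m:=\int_{\R^N}F(\nabla\phi),
\]
where the factor $\vartheta(x_2)$ is omitted if $N=2$. We have
\[
\nabla\phi=b(kx_1)\vartheta(x_2)b(x_N)\,e_N\otimes e_1+O(1/k),
\]
and the support of $\phi$ has measure $O(1/k)$. Thus $k\,\mathsf m_{N1}$ has a positive limit as $k\to\infty$. Fix $k$ with $\mathsf m_{N1}\ne0$.

The last components of $\phi$ and of $(\phi\cdot\nabla)\phi$ are functions of $x'$ multiplied by $b(x_N)$ and by $(bb')(x_N)$, respectively. Their integrals in $x_N$ vanish. Hence, whenever $\phi^{x_0,\delta}:=\delta\phi((\cdot-x_0)/\delta)$ is supported in $B$, a positive multiple of it lies in $\mathcal A_{W_0}(0)$. By Lemma \ref{pulse}, all multiples of $\cN(\phi^{x_0,\delta})$ are $W_0$-jumps. If $N=3$, the same holds after rotating $\phi$ by a right angle about $e_3$. Let $\cF$ consist of all these forces.

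Let $\varphi\in W_0\cap\cF^\perp$ and $\beta\in C_c^\infty(B)$. Multiply the identity $(\cN(\phi^{x_0,\delta}),\varphi)=0$ by $\delta^{-N}\beta(x_0)$, integrate in $x_0$, and let $\delta\to0$. This gives $(\mathsf m\nabla\beta,\varphi)=0$, that is,
\[
\sum_{j<N}\mathsf m_{Nj}\,\partial_j\varphi_N=0\quad\text{in }B.
\]
If $N=3$, the rotated field gives the same equation with the nonzero vector $(\mathsf m_{31},\mathsf m_{32})$ turned by a right angle. In both dimensions $\varphi$ is constant in $B$, and Lemma \ref{relax} applies.
\end{proof}

\subsection{The forces generated by multipoles}

For $n\ge1$ and $\alpha\in\R$, put
\[
h_{n,\alpha}(x):=|x|^{2-N}\operatorname{Re}(e^{i\alpha}\zeta^n),\qquad\zeta:=\frac{x_1+ix_2}{|x|^2}.
\]
This is the Kelvin transform of a harmonic polynomial. It is harmonic in $\R^N\setminus\{0\}$ and homogeneous of degree $2-N-n$, and
\begin{equation}\label{decay}
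|D^lh_{n,\alpha}(x)|\le C_l\,n^l|x|^{2-N-n-l}.
\end{equation}
Given an integer $j\ge0$ and $\alpha\in\R$, set
\[
\xi_n:=\nabla^2h_{n,0},\qquad\xi_n':=\nabla^2h_{2n+j,\alpha},\qquad G_n:=DF(\xi_n)\xi_n'.
\]
The tensor $G_n$ is continuous away from $0$ and homogeneous of degree $-d_n$, where
\[
d_n:=(1+r)(n+N)+n+j=qn+d_0.
\]
Given $X,X'$ in a block, we average vector and tensor fields by
\[
\langle G\rangle:=\int_{O(N)}(X,\Theta_*X')_\Sp\;\Theta_*G\,d\Theta.
\]
By invariance of the Haar measure, derivatives of $\langle G\rangle$ along rotations can be moved onto the smooth weight. Consequently, on a closed annulus centred at $0$ on which $G$ and $(x\cdot\nabla)G$ are continuous,
\begin{equation}\label{smoothing}
\|\nabla\cdot\langle G\rangle\|_\infty\le C\big(\|G\|_\infty+\|(x\cdot\nabla)G\|_\infty\big).
\end{equation}
For the same reason, and by homogeneity, $\langle G_n\rangle$ is smooth away from $0$. For $n\ge2$ and $|x|\ge1$, its derivatives of order at most two are bounded by $n^C|x|^{-d_n}$.

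\begin{lemma}\label{multipole}
Let $X$ belong to a block $\cX$. One can choose $X'\in\cX$, $j$ and $\alpha$ so that, for all large $n$,
\begin{equation}\label{identity}
|x|^{-d_n-1}X(x/|x|)=c_n\nabla\cdot\langle G_n\rangle+\nabla\pi_n\quad\text{in }\R^N\setminus\{0\}.
\end{equation}
Here $|c_n|\le1$, the function $\pi_n$ is smooth, and $|\pi_n|+|\nabla\pi_n|\le n^C|x|^{-d_n}$ for $|x|\ge1$.
\end{lemma}

\begin{proof}
We call $\Sp\cap\operatorname{span}\{e_1,e_2\}$ the equator. Since $O(N)$ acts transitively on the unit tangent vectors of $\Sp$, there is $X'\in\cX$ such that $X'\cdot e_\theta$ does not vanish identically on the equator. Choose $j\ge0$ and $\alpha$ for which the integral along the equator
\[
I_0:=\int_0^{2\pi}\sin(j\theta+\alpha)\,X'\cdot e_\theta\,d\theta
\]
is not zero.

\emph{Step 1: an exact identity.} Write $d=d_n$, $f:=\nabla\cdot\langle G_n\rangle$ and $\varpi:=x\cdot f/d$. The function $\varpi$ is homogeneous of degree $-d$, so $x\cdot(f+\nabla\varpi)=0$. Hence
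\[
f+\nabla\varpi=|x|^{-d-1}Z(x/|x|)
\]
for a tangent field $Z$. To identify $Z$, extend any smooth tangent field $Y$ to a field $\widehat Y$ that is homogeneous of degree $d+1-N$ and equals $Y-d^{-1}(\operatorname{div}_\Sp Y)\,x$ on $\Sp$. This extension is divergence free, and it commutes with $\Theta_*$. Put
\[
\ell_n(Y):=-\int_\Sp G_n:\nabla\widehat Y.
\]
If a vector field is homogeneous of degree $1-N$, its divergence has integral zero on $\Sp$. Applying this to $\langle G_n\rangle^T\widehat Y$ and to $\varpi\widehat Y$, we find
\[
(Z,Y)_\Sp=-\int_\Sp\langle G_n\rangle:\nabla\widehat Y=\int_{O(N)}(X,\Theta_*X')_\Sp\,\ell_n(\Theta_*^{-1}Y)\,d\Theta.
\]
Let $Y$ range over a block, represent $\ell_n$ on that block by a scalar product, and use \eqref{schur}. Since the blocks span a dense subspace, we obtain
\[
Z=\frac{\ell_n(X')}{\dim\cX}\,X.
\]
It remains to show that $|\ell_n(X')|\to\infty$. The lemma then holds with $c_n=\dim\cX/\ell_n(X')$ and $\pi_n=c_n\varpi$.

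\emph{Step 2: the size of $\ell_n(X')$.} On $\Sp$ we have $\zeta=|\zeta|e^{i\theta}$ and $\nabla\zeta=(I-2x\otimes x)(e_1+ie_2)$. Thus $\nabla\zeta\cdot\nabla\zeta=0$ and $|\nabla\zeta|^2=2$. Where $\zeta\ne0$, define
\[
E_\beta:=\operatorname{Re}\big(e^{i(\beta-2\theta)}\nabla\zeta\otimes\nabla\zeta\big).
\]
Then $E_\beta:E_{\beta'}=2\cos(\beta-\beta')$, and therefore
\[
DF(E_\beta)E_{\beta'}=2^{r/2}\Big[\Big(1+\frac r2\Big)E_{\beta'}+\frac r2E_{2\beta-\beta'}\Big].
\]
Uniformly on $\Sp\cap\{\zeta\ne0\}$, we have $\nabla^2h_{n,\alpha}=n^2|\zeta|^{n-2}(E_{n\theta+\alpha}+O(1/n))$. Since $DF$ is smooth away from $0$, it follows that
\[
G_n=w_n\Big[\Big(1+\frac r2\Big)E_{(2n+j)\theta+\alpha}+\frac r2E_{-j\theta-\alpha}+O(1/n)\Big],
\]
where $w_n:=2^{r/2}n^{2r}(2n+j)^2|\zeta|^{r(n-2)+2n+j-2}$. Also, $\nabla\widehat{X'}=d_n\,X'\otimes x+O(1)$ on $\Sp$.

The probability density $w_n/\int_\Sp w_n$ does not depend on $\theta$, and it concentrates on the equator. By the Riemann--Lebesgue lemma in $\theta$, the first term in the bracket contributes nothing in the limit. On the equator, $\nabla\zeta=e^{i\theta}(-x+ie_\theta)$, so that $E_\beta:(X'\otimes x)=\sin\beta\;X'\cdot e_\theta$. We conclude that
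\[
\frac{\ell_n(X')}{d_n\int_\Sp w_n}\longrightarrow\frac{r}{4\pi}I_0\ne0.
\]
Finally, $\int_\Sp w_n\ge C^{-1}n^{2r+3/2}$. Hence $|\ell_n(X')|\to\infty$.
\end{proof}

\subsection{Enlarging the control region}

\begin{lemma}\label{enlarge}
Let $\kappa:=2^{1/q}$. There is $L=L(r)>2$ with the following property. If $B(x_0,\rho)\subset\mathcal O$ and $B(x_0,L\rho)\subset\Omega$, then
\[
W(\mathcal O)\red W\big(\mathcal O\cup B(x_0,\kappa\rho)\big).
\]
\end{lemma}

\begin{proof}
With $M$ from Lemma \ref{pulse}, define
\[
\Lambda_0:=10^{1+1/\sigma}\,2^{8(1+r)},\qquad L:=2\Lambda_0^M.
\]
We write the proof for $x_0=0$ and $\rho=1$, and abbreviate $B_t=B(0,t)$ and $W=W(\mathcal O)$. In general, each velocity field $\phi$ below is replaced by $\rho\phi((\cdot-x_0)/\rho)$. This changes only the constants $C$, which play no role in the choice of $L$.

If $\varphi\in W$ equals $c$ in $B_1$, then $\varphi-c$ is divergence free, vanishes in $B_1$, and has norm at most $C\|\varphi\|$. Hence, for $f\in L^2$ supported in $\overline{B_L}$ with $\int f=0$,
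\begin{equation}\label{outside}
[f]_W\le C\|f-\nabla\pi\|_{L^2(B_L\setminus B_1)}\qquad\text{for all }\pi\in C_c^\infty(B_L).
\end{equation}
Let $\cF$ be the family of fields
\[
g=\beta(|x|)X(x/|x|)-c_g\chi_{B_1},
\]
where $\beta\in C_c((1,\kappa))$, $X$ lies in a block, and the constant vector $c_g$ is chosen so that $\int g=0$. This family is stable under real multiples.

Suppose that $\varphi\in W\cap\cF^\perp$ equals $c$ in $B_1$. Then the tangential part of $\varphi-c$ vanishes in $B_\kappa$, so $\varphi-c=a(x)\,x/|x|$ there. The divergence condition says that $|x|^{N-1}a$ is constant along rays. As $a=0$ in $B_1$, we get $\varphi=c$ in $B_\kappa$. By Lemma \ref{relax}, it is therefore enough to show that each $g\in\cF$ is a $W$-jump.

Fix $g\in\cF$ and apply Lemma \ref{multipole} to its field $X$. For a large integer $k$, put
\[
\Lambda:=\Lambda_0^k,\qquad s:=10^{-k/\sigma},
\]
and let $k\le n\le3k$. Note that $(L/2)^{-k}=\Lambda^{-M}$ and $2n+j\le7k$. The constants below do not depend on $k$ or $n$.

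\emph{Step 1: truncation.} Take a radial $\chi\in C_c^\infty(\{1/2<|x|<L\})$ that equals $1$ near $\{1\le|x|\le L/2\}$. Set
\[
\phi_{n,\alpha}:=-\frac1n\nabla\cdot\big[\chi\,(\nabla h_{n,\alpha}\otimes x-x\otimes\nabla h_{n,\alpha})\big].
\]
The tensor is skew-symmetric, so $\phi_{n,\alpha}\in\cV$. By harmonicity and Euler's identity, $\phi_{n,\alpha}=\nabla h_{n,\alpha}$ near $\{1\le|x|\le L/2\}$. Let
\[
\phi_n^0:=\phi_{n,0},\qquad\phi_n^1:=\phi_{n,0}+s\,\phi_{2n+j,\alpha}.
\]
Let $\phi$ be any of the fields $\Theta_*\phi_n^0$, $\Theta_*\phi_n^1$, and let $h$ be the corresponding harmonic potential. By \eqref{decay}, $\|\phi\|_{C^3}\le k^C2^{7k}$. In $\{|x|\ge L/2\}$, the derivatives of $\phi$ and $h$ of order at most two are bounded by $k^C\Lambda^{-M}$. Both
\[
\phi-\nabla(\chi h)\qquad\text{and}\qquad(\phi\cdot\nabla)\phi-\tfrac12\nabla|\phi|^2
\]
vanish in $\{1\le|x|\le L/2\}$. Since $\phi$ and $(\phi\cdot\nabla)\phi$ have mean zero, \eqref{outside} gives $[\phi]_W+[(\phi\cdot\nabla)\phi]_W\le k^C\Lambda^{-M}$. Thus $2^{-8k}\phi\in\mathcal A_W(\Lambda^{-M})$ for large $k$. By the homogeneity of $\cN$,
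\begin{equation}\label{fn}
f_n:=\frac{c_n}{s}\big\langle\cN(\phi_n^1)-\cN(\phi_n^0)\big\rangle\ \in\ Cs^{-1}2^{8k(1+r)}\,\mathcal K_W(\Lambda^{-M}).
\end{equation}
The field $f_n$ is supported in $B_L$ and has mean zero.

\emph{Step 2: linearization.} In $\{1\le|x|\le L/2\}$ we have $f_n=c_n\nabla\cdot\langle G_n^s\rangle$, where
\[
G_n^s:=s^{-1}\big(F(\xi_n+s\xi_n')-F(\xi_n)\big).
\]
Euler's identity and the relation $DF(\xi)\xi=(1+r)F(\xi)$ give
\[
(x\cdot\nabla)G_n^s=-(1+r)(n+N)\,G_n^s-(n+j)\,DF(\xi_n+s\xi_n')\xi_n',
\]
whereas $(x\cdot\nabla)G_n=-d_nG_n$. In this annulus $|\xi_n|+|\xi_n'|\le k^C$. The H\"older continuity and the homogeneity of $DF$ then yield
\[
|G_n^s-G_n|+|(x\cdot\nabla)(G_n^s-G_n)|\le k^Cs^\sigma.
\]
We combine this with \eqref{smoothing} and \eqref{identity}. In $\{L/2\le|x|\le L\}$ we estimate each term separately, using Step 1 and Lemma \ref{multipole}. The result is
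\begin{equation}\label{error}
\big\||x|^{-d_n-1}X(x/|x|)-f_n-\nabla(\chi\pi_n)\big\|_{L^2(B_L\setminus B_1)}\le k^C(s^\sigma+s^{-1}\Lambda^{-M})\le k^C10^{-k}.
\end{equation}

\emph{Step 3: the radial profile.} Write $\beta(\varrho)=\varrho^{-d_0-1}b(\varrho^{-q})$. By the choice of $\kappa$, we have $b\in C_c((1/2,1))$. Given $\eps>0$, fix a polynomial $\mathsf p$ with $|b-\mathsf p|\le\eps$ on $[0,1]$. Consider
\[
\Phi_k(t):=\sum_{i=k}^{2k}\binom{2k}{i}t^i(1-t)^{2k-i}.
\]
We have $0\le\Phi_k\le1$ on $[0,1]$. By Chebyshev's inequality for the binomial law, $\Phi_k\to1$ uniformly on the support of $b$. Moreover, $\Phi_k$ is divisible by $t^k$, and the absolute values of its coefficients add up to at most $3^{2k}$. For large $k$, therefore,
\[
\mathsf p\,\Phi_k=\sum_{n=k}^{3k}b_nt^n,\qquad\sum_n|b_n|\le C(\mathsf p)\,9^k,\qquad|b-\mathsf p\,\Phi_k|\le2\eps\ \text{ on }[0,1].
\]
Recall that $d_n=qn+d_0$. From \eqref{outside} and \eqref{error} we get
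\[
\Big[g-\sum_nb_nf_n\Big]_W\le C\eps+C(\mathsf p)\,k^C(9/10)^k.
\]
By \eqref{fn} and the definition of $\Lambda_0$, the sum $\sum_nb_nf_n$ belongs to $\Lambda\,\mathcal K_W(\Lambda^{-M})$ for large $k$. Let $k\to\infty$ and then $\eps\to0$. Lemma \ref{pulse} shows that $g$ is a $W$-jump.
\end{proof}

We can now solve the relaxed problem.

\begin{proposition}\label{paths}
Let $u$ be a path on $I=[t_0,t_1]$ and let $\eta>0$. There are a path $\tilde u$ on $I$ with the same endpoints, and $v\in C_c^\infty((t_0,t_1)\times\omega)^N$ with $v_N\equiv0$, such that
\[
\int_I\|\tilde u-u\|_{C^1}\le\eta,\qquad\int_I\|P(\cR(\tilde u)-v)\|\le\eta.
\]
\end{proposition}

\begin{proof}
Let $x_0$ be the centre of $B$. Exhaust $\Omega$ by an increasing sequence of connected open sets $\Omega_i\Subset\Omega$ containing $x_0$. For a given $i$, take $\rho$ smaller than the radius of $B$ and than $L^{-1}\operatorname{dist}(\Omega_i,\partial\Omega)$. There is a finite sequence $x_0,x_1,\dots$ in $\Omega_i$, with $|x_{l+1}-x_l|<(\kappa-1)\rho$, such that the balls $B(x_l,\rho)$ cover $\Omega_i$. Since $B(x_{l+1},\rho)\subset B(x_l,\kappa\rho)$, Lemma \ref{enlarge} applies at each of these points in turn. Together with Lemma \ref{component}, this gives $W_0\red W(\Omega_i)$.

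The spaces $W(\Omega_i)$ decrease. Their intersection is $\{0\}$, because $H$ contains no nonzero constant. By dominated convergence, $\int_I[\cR(u)]_{W(\Omega_i)}\to0$. Hence there is a path $\tilde u$, with the same endpoints as $u$, such that $\int_I\|\tilde u-u\|_{C^1}\le\eta$ and $\int_I[\cR(\tilde u)]_{W_0}\le\eta/2$.

The orthogonal complement of $W_0$ in $H$ is the closure of $\{Pf:f\in C_c^\infty(B)^N,\ f_N=0\}$. So $(P-P_{W_0})\cR(\tilde u)$ is within $\eta/2$ of some $Pv$ in $L^1(I;H)$, where $v$ is a finite sum of such fields $f$ with coefficients in $C_c^\infty(t_0,t_1)$.
\end{proof}

\section{Controllability of the model (\ref{model})}\label{sec3}

\subsection{Three lemmas on weak solutions}

We use the monotonicity of $F$ in the form
\begin{equation}\label{mono}
\begin{aligned}
(F(\xi)-F(\xi')):(\xi-\xi')&=\tfrac12(|\xi|^r+|\xi'|^r)|\xi-\xi'|^2+\tfrac12(|\xi|^r-|\xi'|^r)(|\xi|^2-|\xi'|^2)\\
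&\ge\tfrac12|\xi'|^r|\xi-\xi'|^2.
\end{aligned}
\end{equation}
Existence theorems for power-law fluids are well known \cite{Lions,Wolf,ZP}. We include a short proof that covers our class of solutions for all $r>0$. The use of the limiting dissipation measure follows Zhikov and Pastukhova \cite{ZP}.

\begin{lemma}\label{exist}
For every $y_0\in H$ and $v\in L^2((0,T)\times\omega)^N$ there is a weak solution. If $v=0$ on $(0,t_0)$, every weak solution satisfies $\|y(t)\|\le Ct^{-1/r}$ on $(0,t_0]$, with $C$ independent of $y_0$.
\end{lemma}

\begin{proof}
Put $f=\chi_\omega v$. Let $y_n$ be Galerkin approximations in finite-dimensional spaces whose union is dense in $V_q$. They are bounded in $L^\infty(0,T;H)\cap L^q(0,T;V_q)$. By the usual compactness argument, along a subsequence, $y_n(t)\rightharpoonup y(t)$ in $H$ for all $t$, and the convergence is strong for almost every $t$. We may also assume that $S(\nabla y_n)\rightharpoonup\overline S$ in $L^{q'}(Q)$, and that the measures $(S(\nabla y_n),\nabla y_n)\,dt$ converge weakly to a measure $\mathsf D$ on $[0,T]$.

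Lower semicontinuity gives \eqref{energy}. Equation \eqref{weak} holds with $\overline S$ in place of $S(\nabla y)$. In particular, $y\in W^{1,1}(0,T;V_q')$, and $\langle y_t,y\rangle=(f,y)-(\overline S,\nabla y)$ almost everywhere. Moreover, for almost every $t$,
\[
\tfrac12\|y(t)\|^2=\tfrac12\|y_0\|^2-\mathsf D([0,t])+\int_0^t(f,y).
\]
At almost every $t$ we can choose times $t_k\to t$, $t_k\neq t$, at which this equality holds and such that $y(t_k)\to y(t)$ in $V_q$. Divide
\[
\|y(t_k)\|^2-\|y(t)\|^2=\langle y(t_k)-y(t),y(t_k)+y(t)\rangle
\]
by $t_k-t$ and pass to the limit. It follows that the absolutely continuous part of $\mathsf D$ has density $(\overline S,\nabla y)$.

For $\phi\in V_q$, the measures $(S(\nabla y_n)-S(\nabla\phi),\nabla(y_n-\phi))\,dt$ are nonnegative, and so is the absolutely continuous part of their limit. Since $V_q$ is separable, for almost every $t$ we obtain
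\[
(\overline S-S(\nabla\phi),\nabla(y-\phi))\ge0\quad\text{for all }\phi\in V_q.
\]
Taking $\phi=y(t)\pm\delta\psi$ and letting $\delta\to0$ gives $(\overline S-S(\nabla y),\nabla\psi)=0$ for all $\psi\in V_q$. Thus $y$ is a weak solution.

Now let $v=0$ on $(0,t_0)$, and let $y$ be any weak solution. By \eqref{energy} and Poincar\'e's inequality, $\|y\|^2$ agrees almost everywhere on $(0,t_0)$ with a nonincreasing function $e$ such that $e'\le-ce^{1+r/2}$ almost everywhere, where $c=c(\Omega,\nu_1,r)>0$. Hence $e(t)\le(crt/2)^{-2/r}$. Weak continuity extends the bound to every $t\in(0,t_0]$.
\end{proof}

The next lemma provides a state with small velocity and large shear, near which the fluid forgets its past as fast as we wish.

\begin{lemma}\label{shear}
For every $K>0$ there are $U\in\cV$ and $C_K\ge1$ with the following property. Put
\[
\gamma(u):=\min\{\|u\|_{C^1},\ -K+C_K\|u-U\|_{C^1}\}.
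\]
Then, for all $u\in\cV$ and $w\in V_q$,
\begin{equation}\label{gamma}
-((w\cdot\nabla)u,w)-\big(S(\nabla u+\nabla w)-S(\nabla u),\nabla w\big)\le\gamma(u)\|w\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Set $\nu_u:=\nu_0+\frac{\nu_1}2|\nabla u|^r$. By \eqref{mono}, the left side of \eqref{gamma} is at most
\begin{equation}\label{form}
-((w\cdot\nabla)u,w)-\int_\Omega\nu_u|\nabla w|^2,
\end{equation}
and this is at most $\|u\|_{C^1}\|w\|^2$.

Let $U:=-\partial_2\psi\,e_1+\partial_1\psi\,e_2$, where $\psi:=k^{-3/2}\chi(x)\sin(kx_1)$ and $\chi\in C_c^\infty(\Omega)$ equals $1$ on an open set $\Omega'$. For large $k$ we have $|U|\le1$. If $\|u-U\|_{C^1}\le1$, then $|u|\le2$, and $|\nabla u|\ge k^{1/2}|\sin(kx_1)|-1$ in $\Omega'$. Given $\delta>0$, we can thus choose first $\Omega'$ and $\chi$, and then $k$, so that $\|1/\nu_u\|_{L^3}\le\delta$ for all such $u$. The inequalities of Sobolev and H\"older give
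\[
\|w\|^2\le C\|\nabla w\|_{L^{3/2}}^2\le C\delta\int_\Omega\nu_u|\nabla w|^2.
\]
On the other hand,
\[
|((w\cdot\nabla)u,w)|=|((w\cdot\nabla)w,u)|\le\frac12\int_\Omega\nu_u|\nabla w|^2+\frac2{\nu_0}\|w\|^2.
\]
For small $\delta$, the expression \eqref{form} is therefore at most $-K\|w\|^2$ whenever $\|u-U\|_{C^1}\le1$. For all other $u$ we have $\|u\|_{C^1}\le-K+C_K\|u-U\|_{C^1}$, with $C_K:=K+1+\|U\|_{C^1}$.
\end{proof}

\begin{lemma}\label{stability}
Let $\gamma$ be as in Lemma \ref{shear}. Let $y$ be a weak solution and $u$ a path on $[0,T]$ with $\int_0^T\|P(\cR(u)-\chi_\omega v)\|\le\eta$. Then $w:=y-u$ satisfies, for almost every $s$ and all $t\ge s$,
\[
\|w(t)\|^2\le e^\eta\Big[\|w(s)\|^2\exp\Big(2\int_s^t\gamma(u)\Big)+\eta\exp\Big(2\int_0^T\|u\|_{C^1}\Big)\Big].
\]
\end{lemma}

\begin{proof}
A path is an admissible test function in \eqref{weak}. Combine the resulting identity with \eqref{energy} and with $\frac{d}{dt}\|u\|^2=2(u_t,u)$. For almost every $s$ and all $t\ge s$, this gives
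\[
\tfrac12\|w(t)\|^2-\tfrac12\|w(s)\|^2\le\int_s^t\Big[-((w\cdot\nabla)u,w)-(S(\nabla y)-S(\nabla u),\nabla w)+(\chi_\omega v-\cR(u),w)\Big].
\]
Put $e:=\|w\|^2$ and $h:=\|P(\cR(u)-\chi_\omega v)\|$. By \eqref{gamma} and the inequality $2\sqrt e\le1+e$,
\[
e(t)\le e(s)+\int_s^t\big[(2\gamma(u)+h)e+h\big].
\]
After a modification on a null subset of $(s,t)$, the function $e$ has bounded variation on $[s,t]$ and satisfies $e'\le(2\gamma(u)+h)e+h$ in the sense of measures. We conclude with the integrating factor, using $\gamma(u)\le\|u\|_{C^1}$ in the source term.
\end{proof}

\subsection{Proof of Theorem \ref{approx}}

Let $\delta>0$. By density, there is a piecewise affine path $u$ on $[\eps,T]$ such that
\[
u(\eps)=0,\qquad\|u(T)-y_1\|+\int_\eps^T\|u-z\|\le\delta.
\]
Put $\Gamma:=\int_\eps^T\|u\|_{C^1}$. The control will vanish on $[0,\eps/2]$. By Lemma \ref{exist}, all weak solutions then satisfy $\|y\|^2\le C_\eps$ on $[\eps/4,\eps/2]$, whatever $y_0$ is. Choose $K$ so that
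\[
C_\eps\,e^{2\Gamma+5-K\eps}\le\delta^2,
\]
and take $U$, $C_K$ and $\gamma$ from Lemma \ref{shear}.

Extend $u$ to $[\eps/2,\eps]$ as follows. It goes from $0$ to $U$ along a segment, stays at $U$, and returns to $0$. We make the two transitions so short that $C_K\int_{\eps/2}^\eps\|u-U\|_{C^1}\le1$. Next, choose $0<\eta\le\min\{\delta,1/C_K\}$ such that
\[
\eta\exp\Big(3+2\int_{\eps/2}^T\|u\|_{C^1}\Big)\le\delta^2.
\]
Apply Proposition \ref{paths} on $[\eps/2,T]$, and extend the resulting $\tilde u$ and $v$ by zero to $[0,T]$. None of these choices involves $y_0$.

The function $\gamma$ is $C_K$-Lipschitz for the $C^1$ norm, and $\gamma(0)\le0$. For $s\le\eps/2$ and $t\ge\eps$ we thus have
\[
\int_s^t\gamma(\tilde u)\le C_K\eta+\int_{\eps/2}^t\gamma(u)\le2-\frac{K\eps}2+\Gamma.
\]
Lemma \ref{stability}, applied with a suitable $s\in(\eps/4,\eps/2)$, shows that every weak solution satisfies
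\[
\|y(t)-\tilde u(t)\|^2\le2\delta^2\qquad(\eps\le t\le T).
\]
Since $\tilde u$ is continuous and $\tilde u(T)=u(T)$, there is $T'\in(\eps,T)$ with $\|\tilde u-y_1\|\le2\delta$ on $[T',T]$. Also $\int_\eps^T\|\tilde u-z\|\le(1+|\Omega|^{1/2})\delta$. The quantity estimated in Theorem \ref{approx} is therefore at most $C(\Omega,T)\delta$, and it suffices to take $\delta$ small. \qed

\subsection{Proof of Theorem \ref{null}}

\emph{Step 1: the control.} For $n\ge1$, put
\[
t_n:=T-\frac T{4n},\qquad I_n:=[t_n,t_{n+1}],\qquad\tau_n:=|I_n|=\frac{T}{4n(n+1)}.
\]
Let $J_n$ be the second half of $I_n$, and let $J_0:=[T/2,t_1]$. We define $v$ as follows.
\begin{itemize}
\item On $[0,T/2]$, it is the control $v^\star$ given by Theorem \ref{approx} for the time $T/2$, the targets $y_1=0$ and $z=0$, and a number $\eps$ fixed below.
\item On each $J_n$, $n\ge0$, it is zero.
\item On the first half of $I_n$, it is the control of least norm in Proposition \ref{stokes} for $a=y(t_n)$ and $\tau=\tau_n/2$.
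\end{itemize}
Weak solutions can be concatenated. By Lemma \ref{exist}, there is a field $y$ that is a weak solution for this rule on every interval $[0,t_n]$. The estimates below apply to any such field.

Let $\delta_n^2$ be the mean value of $\|y\|^2$ on $J_{n-1}$. Just before $T/2$ we have $v^\star=0$ and $\|y\|<\eps$, so \eqref{energy} gives $\delta_1\le\eps$. Averaging \eqref{energy} over $s\in J_{n-1}$ yields
\[
\tfrac12\|y(t)\|^2+\int_{t_n}^t(S(\nabla y),\nabla y)\le\tfrac12\delta_n^2+\int_{t_n}^t(\chi_\omega v,y)\qquad(t\in I_n).
\]
In particular $\|y(t_n)\|\le\delta_n$. By Proposition \ref{stokes}, there is $C_0>0$, independent of $n$ and $y$, such that
\[
\|v\|_{L^2(I_n\times\omega)}\le\eta_n:=e^{C_0n^{18}}\delta_n.
\]
It follows that
\begin{equation}\label{slice}
\sup_{I_n}\|y\|^2+\int_{I_n}\!\int_\Omega\big(|\nabla y|^2+|\nabla y|^q\big)\le C\eta_n^2.
\end{equation}

\emph{Step 2: a superlinear estimate.} Suppose that $0<\eta_n\le1$. Then
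\begin{equation}\label{source}
\int_{I_n}\!\int_\Omega\big(|y|^2+|\nabla y|^{1+r}\big)\le C\eta_n^{1+\sigma}.
\end{equation}
For $r\le1$ this follows from \eqref{slice} by H\"older's inequality. For $r\ge1$ we use $|\xi|^{1+r}\le|\xi|^2+|\xi|^q$ instead.

Let $z_n$ solve the Stokes system on $I_n$ with datum $y(t_n)$ and control $v$. Then $z_n=0$ on $J_n$. For $\mu\ge1$, the field $w:=\Pi_\mu(y-z_n)$ vanishes at $t_n$. By \eqref{weak},
\[
\frac12\frac d{dt}\|w\|^2+\nu_0\|\nabla w\|^2=\big(y\otimes y-\nu_1F(\nabla y),\nabla w\big).
\]
By \eqref{spectral} we have $\|\nabla w\|_\infty\le C\mu^2\|w\|$. Hence \eqref{source} gives $\sup_{I_n}\|w\|\le C\mu^2\eta_n^{1+\sigma}$. On $J_n$ we have $\Pi_\mu y=w$ and $\|y-\Pi_\mu y\|^2\le\mu^{-1}\|\nabla y\|^2$. Therefore
\[
\delta_{n+1}^2\le C\mu^4\eta_n^{2+2\sigma}+C\tau_n^{-1}\mu^{-1}\eta_n^2.
\]
Choose $\mu:=\eta_n^{-2\sigma/5}$ and put $\beta:=\sigma/10$. We obtain
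\begin{equation}\label{recursion}
\eta_{n+1}\le e^{C_1n^{18}}\eta_n^{1+2\beta},
\end{equation}
with $C_1$ independent of $n$, $y$ and $\eps$. By \eqref{slice}, this also holds if $\eta_n=0$.

\emph{Step 3: conclusion.} Since $(1+\beta)^n$ grows faster than $n^{18}$, there is $\eta_*\in(0,1/2]$ such that
\[
e^{C_1n^{18}}\eta_*^{\beta(1+\beta)^{n-1}}\le1\qquad\text{for all }n\ge1.
\]
Fix $\eps\in(0,T/2)$ with $e^{C_0}\eps\le\eta_*$. Then $\eta_1\le\eta_*$, and induction in \eqref{recursion} gives $\eta_n\le\eta_1^{(1+\beta)^{n-1}}$. Hence $\sum_n\eta_n^2\le C\eta_1^2$.

By \eqref{slice}, $y\in L^q(0,T;V_q)$ and $\|y(t)\|\to0$ as $t\to T$. With $y(T):=0$, the field $y$ is a weak solution on $[0,T]$. Finally, $v_N\equiv0$ and
\[
\|v\|_{L^2((0,T)\times\omega)}\le\|v^\star\|_{L^2}+C\eta_*.
\]
The right side does not depend on $y_0$. \qed

\begin{remark}
If $\|y_0\|\le\eps$, we may take $v^\star=0$, and then $\delta_1\le\|y_0\|$. Thus, for every $r>0$, data that are small in $H$ can be brought to rest with $\|v\|_{L^2}\le C\|y_0\|$.
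\end{remark}

\section{Comments and perspectives}\label{sec4}

\subsection{On the symmetric gradient}

Both theorems remain true when $S(\nabla y)$ is replaced by $S(Dy)$, where $Dy=(\nabla y+\nabla y^T)/2$. One sets $\cN(u)=\nabla\cdot F(Du)$, and the linear term becomes $\frac{\nu_0}2\Delta u$. Lemmas \ref{multipole} and \ref{enlarge} are unaffected, because Hessians are symmetric. In Lemma \ref{component}, the limit of $k\,\mathsf m_{N1}$ changes by a positive factor. In Section \ref{sec3} one uses Korn's inequality in $W_0^{1,s}$ for $s=3/2$, $2$ and $q$.

\subsection{On the role of the nonlinear viscosity}

The proof needs both $\nu_1>0$ and $r>0$, and it says nothing about the Navier--Stokes equations. Indeed, the limit computed in Lemma \ref{multipole} is proportional to $r$.

The approximation of $z$ in Theorem \ref{approx} is possible because a pulse can be small in $L^1$ in time while its stress is not. For a general $z$, it cannot hold in the norm of $L^q(\eps,T;V_q)$: a limit of controlled solutions in that norm satisfies the unforced equation in $\Omega\setminus\overline\omega$.

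\subsection{Some open questions}

\textbf{Exact controllability to trajectories.} Theorem \ref{approx} brings the fluid arbitrarily close in $H$ to any trajectory. To reach it exactly one would need a local result near that trajectory. The linearized viscosity is then anisotropic and may be rough, and we do not treat this problem.

\medskip\noindent\textbf{The size of the cost.} Our construction nests many families of pulses, and it gives no useful bound on $C_T$. The behaviour of the optimal constant as $T\to0$ is left open here.

\medskip\noindent\textbf{One control in dimension three.} In view of \cite{CL,HLZ,LLWZ}, one may ask whether Theorems \ref{approx} and \ref{null} hold with a single scalar control when $N=3$.

\medskip\noindent\textbf{Shear-thinning fluids.} For $-1<r<0$ the quantity $\lambda^{-r}$ is large, so Lemma \ref{stability} no longer controls the effect of the pulses. This range requires another stability argument.

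\end{document}
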